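# Enforcing Remote Center of Motion and spatial constraints without returning energy: the exact cost in motor strength and in number of brakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Active constraints that store energy can move a surgical tool on their own, while those that only dissipate are commonly held to give weaker guarantees. We determine what it costs to make the guarantees equal. The setting is a fully actuated, gravity-compensated rigid robot, or an admittance model, with $n\ge2$ degrees of freedom. We assume a static compact set of admissible configurations, bounded user forces that the motors can hold with some margin, and ideal continuous-time sensing and actuation.

We construct a fixture that never does positive work, is safe from every state from which any causal controller is safe, and exerts no force in the interior of that set of states. The least enlargement of the motor limits that makes this possible for all admissible sets is found in closed form. The factor is 1 exactly when the limits form an inertia ellipsoid, and at least $(1+\sqrt n)/2$ for separate joint torque limits.

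Sufficiently strong brakes can replace the motors altogether if and only if they satisfy an acute-angle condition. With freely designed transmissions, the least number of brakes is exactly $2n-1$, and a sliding friction angle $\theta$ takes $\Theta(n/\theta)$ brakes. The results are applied to whole-tool protection of point-cloud regions under a remote center of motion.

**Keywords:** Physical human-robot interaction, RCM manipulation, active constraints, non-energy-storing virtual fixtures, passive robots

## 1. Introduction

In hands-on surgery the surgeon and the robot hold the same tool. The surgeon decides where it goes. The robot keeps the shaft in the entry port, which acts as a remote center of motion (RCM), and keeps the whole tool away from vessels and other forbidden regions. Although the robot's role is only to restrain, the usual means of restraint is a virtual spring. A compressed spring drives the tool when the grip is relaxed.

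Kastritsi and Doulgeri [1] enforce both constraints with a passive admittance controller built on barrier potentials. In discussing the alternatives, they point out that controllers storing no energy fail to guarantee the constraint in all cases and give no haptic cue at rest. This raises a basic question. Does guarding a static region ever require the robot to do positive work, and does it require motors at all?

A locked robot is safe, so the question is meaningful only if the user's freedom is preserved. We use the most demanding benchmark: the set of all positions and velocities from which *some* controller, passive or not, can guarantee safety with the given motors. We find what is needed to guard this entire set by dissipation alone.

### 1.1. Related Works

Active constraints are surveyed in [2]. Fixtures that store no energy have been built from simulated plasticity [3], from friction with redirection of motion [4], and from viscous redirection [5]. Energy-based barrier functions [6] have been combined with passivity [7]. They work on a subset of the safe states, in which the whole kinetic energy must vanish at the boundary. Conditions for a barrier filter to preserve passivity are given in [8]. To our knowledge, none of these works determines whether the largest safe set can be guarded without positive work.

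Guidance devices that cannot drive the tool include PADyC [9], cobots [10] and brake-actuated haptic displays [11]. The work closest to our results on brakes is that of Gao and Book [12], who study when planar dissipative robots can steer. Our acute-angle condition can be read as a uniform, $n$-dimensional form of steerability.

Several ideas are borrowed. Largest safe sets and extremal aiming come from differential games [13, 14], and time scaling of robot trajectories is due to Hollerbach [15]. The count $2n-1$ arises for a related reason in real phase retrieval [16]. Theorem 4 uses cell counting as in one-bit sensing [17], and the idea of phase-only measurements [18].

### 1.2. Contributions

Under the assumptions of Section 2 (static constraints, bounded forces that can be held at rest, and ideal continuous-time actuation), we prove the following.

(i) The largest safe set can be guarded by a bounded force that never does positive work and vanishes in the interior of that set. This can be done without static friction (Theorem 1).

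(ii) The motor strength needed to guard it without positive work is given by an exact formula. Allowing the controller to store energy and return it later does not reduce this worst-case cost (Theorem 2).

(iii) Brakes of finite strength match the motors on all admissible sets exactly when an explicit angle is less than $90^\circ$. With freely designed transmissions, $2n-1$ brakes are necessary and sufficient (Theorem 3).

(iv) The same angle is the optimal sliding friction angle, and making it at most $\theta$ takes $\Theta(n/\theta)$ brakes (Theorems 3 and 4).

Section 2 states the problem and Section 3 collects background. Section 4 presents the control scheme and the proofs. Section 5 applies them to RCM manipulation, and Section 6 concludes.

## 2. Problem Description

Let $X\subset\mathbb R^n$ be open, with $n\ge2$. The state $z=(x,w)\in X\times\mathbb R^n$ obeys

$$\dot x=E(x)w,\qquad \dot w=\Gamma(x,w)+u+B(x)F. \tag{1}$$

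All coefficients are smooth and $E$ is invertible. The term $\Gamma$ is homogeneous quadratic in $w$, with $w^T\Gamma=0$. Thus $\frac12|w|^2$ is the kinetic energy, and $u^Tw$ is the power delivered by the control force $u$. The user's force $F(t)$ is any measurable signal with values in a nonempty compact set $H$.

A gravity-compensated arm $M(q)\ddot q+C(q,\dot q)\dot q=\tau+J^TF$ has this form, with

$$x=q,\qquad w=M^{1/2}\dot q,\qquad u=M^{-1/2}\tau .$$

The motors supply forces in $U(x)=A(x)U_0$. Here $A$ is smooth and invertible, and $U_0$ is compact and convex with $0$ in its interior. The following is assumed throughout.

**Assumption 1.** The motors can hold the user with some margin: $-B(x)F\in\operatorname{int}U(x)$ for all $x\in X$ and $F\in H$.

The admissible configurations form a nonempty compact set $K\subset X$. No regularity of $K$ is assumed.

A *controller* from a given initial state assigns to each signal $F$ a solution of (1) on $[0,\infty)$. It must be causal: signals that agree on $[0,t]$ give solutions that agree on $[0,t]$. It is *safe* if $x(t)\in K$ for all $t$ and all $F$. The *largest safe set* $S(K)$ consists of the states from which there is a safe controller with $u\in U(x)$. Conditions on $u$ are always meant for almost every $t$.

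We seek a controller that:

- is safe from every state of $S(K)$;
- exerts no force in the interior of $S(K)$;
- never does positive work, that is, $u^Tw\le0$;
- lets the tool slide along and leave the boundary of $K$.

Other actuators are described by an *envelope* $W(z)$. This is a family of compact convex sets containing $0$, with closed graph, and uniformly bounded when $x$ ranges over a compact set. We say that $W$ *matches the motors on $K$* if from every state of $S(K)$ there is a safe controller with $u\in W(z)$.

## 3. Background

### 3.1. RCM free motion and the whole tool

In [1], RCM-compatible tool motion has the velocity coordinates $w\in\mathbb R^4$, consisting of the insertion rate and the angular velocity. The target admittance model gives

$$\dot w+D_fw=Z_xF_{th}+Z_xF_r. \tag{2}$$

Here $D_f$ is a damping matrix, $F_{th}$ is the user's wrench, and $F_r$ is the wrench of the barrier potentials. The matrix $Z_x$ extracts the axial force and the torque about the port.

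The forbidden region is covered by balls of radius $d_c$ about finitely many points $\mathbf p_i$. The tool is a capsule of radius $r$. It avoids the region when $|\mathbf p_i^*-\mathbf p_i|>d_c+r$ for all $i$, where $\mathbf p_i^*$ is the point of its axis segment nearest to $\mathbf p_i$.

### 3.2. Extremal aiming

Write $\sigma_V(y)=\max_{u\in V}y^Tu$ and $V^\circ=\{y:\sigma_V(y)\le1\}$. Denote the right side of (1) with $u=0$ by $\phi(z,F)$.

A vector $p=(p_x,p_w)$ is a *proximal normal* to a closed set $Y$ at $z\in Y$ if, for some $c$, we have $p^T(z'-z)\le c|z'-z|^2$ for all $z'\in Y$. If $z$ is a point of $Y$ nearest to $z''$, then $z''-z$ is such a normal.

We use a standard consequence of Mazur's lemma (see [19]).

**(L)** If uniformly bounded functions $u_j$ converge weakly to $u$ on bounded intervals, then for almost every $t$, $u(t)$ lies in the convex hull of the limit points of $u_j(t)$.

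The next lemma is a form of the extremal aiming of [13] that keeps track of the force used.

**Lemma 1.** *Let $Y\subset K\times\mathbb R^n$ be closed. For each $z\in Y$ and each proximal normal $p$ at $z$, let $g(z,p)$ be given. Suppose that $g$ is bounded, $g(z,0)=0$, and*

$$p^T\phi(z,F)+p_w^Tg(z,p)\le0\qquad\text{for all }F\in H. \tag{3}$$

*Let $G(z)$ be the convex hull of all limits of $g(z_j,p_j)$ with $z_j\to z$. Then from every state of $Y$ there is a controller that keeps $z\in Y$ and has $u\in G(z)$.*

*Proof.* Multiply $E,\Gamma,B$ by a smooth cutoff that has compact support in $X$ and equals 1 near $K$. Since $w^T\Gamma=0$, the speed grows at most linearly under bounded $u$, and solutions exist for all time.

Fix a step $\Delta=1/j$. At time $k\Delta$, choose by a fixed rule a point $\bar z_k\in Y$ nearest to $z(k\Delta)$. Put $p_k=z(k\Delta)-\bar z_k$, and hold $u=g(\bar z_k,p_k)$ for one step.

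On $[0,T]$ all these points lie in a bounded set independent of $j$ and $F$, on which $\phi$ is Lipschitz in $z$. By (3), $p_k^T\dot z\le C|p_k|(|p_k|+\Delta)$ during the step. Hence

$$|p_{k+1}|^2\le|z((k+1)\Delta)-\bar z_k|^2\le(1+C'\Delta)|p_k|^2+C'\Delta^2 .$$

Since $p_0=0$, we get $|p_k|^2=O(\Delta)$ on $[0,T]$.

By the Arzelà–Ascoli theorem, these trajectories are relatively compact for locally uniform convergence. Every limit as $j\to\infty$ stays in $Y$ and solves (1), with $u$ a weak limit of the held forces. By (L), $u\in G(z)$.

To choose the limits causally, take them along one fixed free ultrafilter on the integers $j$. Each sampled trajectory on $[0,t]$ depends only on $F$ on $[0,t]$, so the same holds for the limit. ∎

**Remark 1.** In the interior of $Y$ the only proximal normal is $0$, so $G=\{0\}$ there. If $g(z,p)\in W(z)$ for an envelope $W$, then $G(z)\subset W(z)$. The sampled laws do not measure $F$. The proof is unchanged if $F=F(t,z)\in H$ also depends on the state in a locally Lipschitz way, uniformly in $t$.

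## 4. The Proposed Dissipative Control Scheme

We first show that slowing down never destroys safety. It follows that the component of the control force along the velocity is never needed when it points forward. We then compute what the remaining components demand of motors and of brakes.

### 4.1. The largest safe set

**Lemma 2.** *The set $S=S(K)$ is closed and contains $K\times\{0\}$. If $(x,w)\in S$ and $0\le\rho\le1$, then $(x,\rho w)\in S$. Every proximal normal $p$ to $S$ at $z$ satisfies*

$$p_w^Tw\ge0,\qquad p^T\phi(z,F)\le\sigma_{U(x)}(-p_w)\quad\text{for all }F\in H. \tag{4}$$

*Proof.* The force $u=-BF$ holds any state of rest, so $K\times\{0\}\subset S$.

Call a set $Y\subset K\times\mathbb R^n$ *stable* if, for every initial state in $Y$ and every constant $F\in H$, some solution with $u\in U(x)$ stays in $Y$. The set $S$ is stable, because the continuation of a safe controller is safe.

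If $(x,w,u)$ solves (1) with constant $F$, then $(x(\rho t),\rho w(\rho t))$ solves it with the force

$$u_\rho(t)=\rho^2u(\rho t)+(1-\rho^2)\big(-B(x(\rho t))F\big). \tag{5}$$

This force is admissible by convexity and Assumption 1. Hence $\{(x,\rho w):(x,w)\in S,\ 0\le\rho\le1\}$ is stable. Its closure $Y$ is stable by the Arzelà–Ascoli theorem and (L).

Let $p$ be a proximal normal to $Y$ at $z$. Testing the definition on the points $(x,\rho w)$ as $\rho\uparrow1$ gives the first inequality of (4). A solution from $z$ that stays in $Y$ satisfies $p^T(z(t)-z)\le O(t^2)$, and also

$$p^T\dot z\ge p^T\phi(z(t),F)-\sigma_{U(x(t))}(-p_w).$$

Integrating and letting $t\downarrow0$ gives the second inequality.

Now apply Lemma 1 to $Y$, with $g$ a maximizer of $-p_w^Tu$ over $U(x)$, and $g=0$ when $p_w=0$. This gives $Y\subset S$, so $Y=S$. ∎

When $p_w\ne0$, put $\nu=-p_w/|p_w|$. By (4), $\nu^Tw\le0$, and (3) holds on $S$ for any choice of $g$ such that

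$$\nu^Tg\ge\sigma_{U(x)}(\nu). \tag{6}$$

When $p_w=0$ we always take $g=0$, which also satisfies (3).

### 4.2. The control law

Let $R(x)=\max\{|u|:u\in U(x)\}$, and fix $\theta\in[0,\pi/2)$. Turn $\nu$ towards $-w$ through the angle $\theta$, stopping if the direction of $-w$ is reached. Call the result $\nu_\theta$. If $w=0$, put $\nu_\theta=\nu$. The choice

$$g=\frac{R(x)}{\cos\theta}\,\nu_\theta \tag{7}$$

satisfies (6). We call the controller that Lemma 1 produces on $S(K)$ the *$\theta$-fixture*. The value $\theta=0$ is intended for motors, and positive values for brakes.

Call a unit vector $\xi$ *free at $x_0\in K$* if there are a neighborhood $\mathcal N$ of $x_0$ and $s_0>0$ such that $x+sE(x_0)\xi\in K$ for all $x\in K\cap\mathcal N$ and $0\le s\le s_0$.

**Theorem 1.** *Let Assumption 1 hold and let $K$ be compact. From every initial state in $S(K)$ and for every user force in $H$, the $\theta$-fixture has the following properties.*

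1. *The state remains in $S(K)$. In particular, $x(t)\in K$.*
2. *The force is zero in the interior of $S(K)$.*
3. *The force never does positive work. More precisely, it lies in*
$$C_\theta(z)=\{u:\ |u|\le R(x)/\cos\theta,\ \ u^Tw\le-|u||w|\sin\theta\}.$$
4. *Suppose that all unit vectors within angle $\theta$ of a unit vector $\xi$ are free at $x_0$. Then for each $c>0$ there is a neighborhood of $(x_0,0)$ in which*
$$\xi^T\dot w\ge\xi^TB(x_0)F-c .$$

*Proof.* Since $\nu^Tw\le0$, the angle between $\nu_\theta$ and $-w$ is at most $\pi/2-\theta$ when $w\neq 0$. Thus $g\in C_\theta(z)$. As $C_\theta$ is an envelope, statements 1–3 follow from Lemma 1 and Remark 1.

For statement 4, let $\xi'$ be free at $x_0$, with neighborhood $\mathcal N$, and put $v=E(x_0)\xi'$. We show that a slight slowing down releases enough motor force to add a small velocity along $v$.

Choose $T>0$ and a bounded neighborhood of $(x_0,0)$ from which all safe motions with $u\in U(x)$ remain in $\mathcal N$ up to time $T$. Put $\beta(t)=t(1-t/T)^2$ for $t\le T$, and $\beta(t)=0$ afterwards.

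Take $(x,w)\in S$ in this neighborhood, and a safe controller from it. Given $F$ and $0<\rho<1$, feed the signal $s\mapsto F(s/\rho)$ to that controller, and let $\tilde x$ be its response. Consider the motion

$$x_\varepsilon(t)=\tilde x(\rho t)+\varepsilon\beta(t)v .$$

It depends causally on $F$, and it stays in $K$ for small $\varepsilon\ge0$. To check the force it needs, write (1) as

$$\ddot x=Q(x,\dot x)+E(x)\big(u+B(x)F\big), \tag{8}$$

where $Q$ is homogeneous quadratic in $\dot x$.

For $\varepsilon=0$ the force is (5), with $F=F(t)$. By compactness, $U_0$ contains a ball of some fixed radius $\gamma>0$ about each point $-A^{-1}BF$, for $x\in K$ and $F\in H$. So $U_0$ contains the ball of radius $(1-\rho^2)\gamma\ge(1-\rho)\gamma$ about $A^{-1}u_\rho$.

By (8), the term $\varepsilon\beta v$ changes $A^{-1}u$ by at most $C_1\varepsilon$, with $C_1$ independent of $F$, $\rho$ and the initial state. The force is therefore admissible for $\rho=1-C_2\varepsilon$, where $C_2=C_1/\gamma$. Hence the initial state of $x_\varepsilon$ is safe:

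$$\big(x,\ w+\varepsilon(E(x)^{-1}v-C_2w)\big)\in S\qquad\text{for small }\varepsilon>0 .$$

Every proximal normal at $(x,w)$ with $p_w\ne0$ thus satisfies $\nu^T(E(x)^{-1}v-C_2w)\ge0$.

Let $\bar\nu$ be a limit of such vectors $\nu$ as $z\to(x_0,0)$. We have shown that $\bar\nu^T\xi'\ge0$ for every free $\xi'$. By the hypothesis on $\xi$, the angle between $\bar\nu$ and $\xi$ is then at most $\pi/2-\theta$. Since $\nu_\theta$ is within $\theta$ of $\nu$, we obtain $\liminf\xi^Tg\ge0$ as $z\to(x_0,0)$. The same bound holds for the elements of $G(z)$. Statement 4 now follows from (1), because $\Gamma(x_0,0)=0$. ∎

**Remark 2.** Statement 4 rules out sticking. Under a constant force with $\xi^TB(x_0)F>0$, the state can neither remain at $(x_0,0)$ nor converge to it. On a smooth wall, the tool can therefore be held only if $BF$ lies in the cone of half-angle $\theta$ about the normal pointing into the wall. This is Coulomb's condition, and for $\theta=0$ there is no static friction.

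**Remark 3.** A continuous state feedback with $u^Tw\le0$ must vanish at $w=0$, as one sees by letting $w\to0$ along opposite directions. It cannot hold a resting tool that is pressed against a wall. The drawbacks mentioned in [1] are thus real for continuous laws, but they are not consequences of dissipativity.

### 4.3. The cost in motor strength

Removing the forward component of an admissible force can take it outside the motor limits. The next lemma shows that this difficulty cannot be avoided by a better controller.

**Lemma 3.** *Let the envelope $W$ depend on $w$ only through its direction. Suppose that for some $x_0$, some $w_0\ne0$ and some $\nu\perp w_0$,*

$$\sigma_{W(x_0,w_0)}(\nu)<\sigma_{U(x_0)}(\nu). \tag{9}$$

*Then every neighborhood of $x_0$ contains a compact $K$ on which $W$ does not match the motors.*

*Proof.* We construct a wall that the tool grazes. Take a closed ball $\mathcal B\subset X$ of radius $\ell$ about $x_0$, inside the given neighborhood. By (8) and Assumption 1, there are $a,v_*>0$ with the following property. Whenever $x\in\mathcal B$ and $|\dot x|\le v_*$, the motors can impose any $\ddot x$ with $|\ddot x|\le a$, against any $F$.

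Scale $w_0$ down so that $v=E(x_0)w_0$ satisfies $2|v|\le v_*$ and $2|v|^2/a<\ell/2$. Put $z_0=(x_0,w_0)$, and let $F_0$ minimize $\nu^TB(x_0)F$ over $H$.

Choose a quadratic polynomial $h$ with $h(x_0)=0$ and $E(x_0)^T\nabla h(x_0)=\nu$. Along motions from $z_0$ we have $\dot h(0)=\nu^Tw_0=0$ and

$$\ddot h=c(z)+\nabla h^TE\,(u+BF),\qquad c(z)=\dot x^T\nabla^2h\,\dot x+\nabla h^TQ .$$

Since $v\ne0$, the Hessian of $h$ can be chosen so that

$$\sigma_{W(z_0)}(\nu)<-c(z_0)-\nu^TB(x_0)F_0<\sigma_{U(x_0)}(\nu). \tag{10}$$

*The motors succeed.* Let $u_*$ maximize $\nu^Tu$ over $U(x_0)$, and apply $u=A(x)A(x_0)^{-1}u_*$. On some interval $[0,t_1]$ independent of $F$, we have $\ddot h>0$, $|\dot x-v|\le|v|/2$ and $|x-x_0|<\ell/2$. After $t_1$, decelerate along a straight line at rate $a$, and then hold.

This motion stays in $\mathcal B$. Up to time $t_1$ it has $h\ge0$. Afterwards $v^T(x-x_0)\ge t_1|v|^2/2$. Hence $z_0\in S(K)$ for

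$$K=\mathcal B\setminus\{x:\ h(x)<0,\ |x-x_0|<t_1|v|/2\}.$$

*The envelope fails.* Let $F\equiv F_0$ and $u\in W(z)$. As $t\downarrow0$, all limit points of $\bar u(t)=t^{-1}\int_0^tu$ lie in $W(z_0)$. By (10),

$$\dot h(t)/t=c(z_0)+\nu^T\big(\bar u(t)+B(x_0)F_0\big)+o(1)<0$$

for all small $t>0$. The tool therefore leaves $K$. ∎

Define

$$\kappa(x)=\tfrac12\max\{\,y^Tu+|y||u|:\ u\in U(x),\ y\in U(x)^\circ\,\},\qquad \kappa^*=\sup_{x\in X}\kappa(x). \tag{11}$$

**Theorem 2.** *Let Assumption 1 hold and let $k>0$. The following statements are valid.*

1. *If $k\ge\kappa^*$, then for every compact $K$ and every state of $S(K)$ there is a safe controller with $u\in kU(x)$ and $u^Tw\le0$. It exerts no force in the interior of $S(K)$.*
2. *If $k<\kappa^*$, there are a compact $K$ and a state of $S(K)$ from which no controller with $u\in kU(x)$ and $u^Tw\le0$ is safe. This remains true if we only require $\int_0^tu^Tw\le0$ for all $t$.*
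3. *We have $\kappa(x)\ge1$, with equality exactly when $U(x)$ is a ball centered at $0$.*
4. *For an arm with torque limits $|\tau_i|\le\bar\tau_i$,*
$$\kappa(q)=\frac12\left(1+\max_i\frac{\sqrt{M_{ii}}}{\bar\tau_i}\ \max_{|\tau_j|=\bar\tau_j}\sqrt{\tau^TM^{-1}\tau}\right)\ \ge\ \frac{1+\sqrt n}{2}.$$

*Proof.* For $w\ne0$, let $P_w$ be the orthogonal projection onto $w^\perp$. The least eigenvalue of $\frac12(yu^T+uy^T)$ is $\frac12(y^Tu-|y||u|)$. Hence

$$\max_w\ y^TP_wu=\tfrac12\big(y^Tu+|y||u|\big).$$

So $\kappa(x)$ is the least $k$ such that $P_wU(x)\subset kU(x)$ for all $w$. Taking $w$ orthogonal to a boundary point of $U(x)$ shows that $\kappa(x)\ge1$. Put $W_k(z)=\{u\in kU(x):u^Tw\le0\}$, which is an envelope.

*Statement 1.* Let $u_*$ maximize $\nu^Tu$ over $U(x)$. Take $g=u_*$ if $u_*^Tw\le0$, and $g=P_wu_*$ otherwise. Then $g\in W_k(z)$. Since $\nu^Tw\le0$, we have $\nu^Tg\ge\nu^Tu_*$, which is (6). Lemma 1 and Remark 1 apply.

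*Statement 2.* Choose $x_0$, $u_*\in U(x_0)$ and $w$ with $P_wu_*\notin kU(x_0)$. By convexity, the line $u_*+\mathbb Rw$ meets $kU(x_0)$ on at most one side of $P_wu_*$. So for one choice of $w_0=\pm w$, the line misses $W_k(x_0,w_0)$. This means that $P_wu_*\notin P_wW_k(x_0,w_0)$. Separation inside $w^\perp$ gives (9), and Lemma 3 applies.

If only $\int_0^tu^Tw\le0$ is required, the limit points of $\bar u(t)$ still lie in $W_k(z_0)$. The last part of the proof of Lemma 3 uses only this fact and the boundedness of $u$.

*Statement 3.* A centered ball is invariant under all $P_w$. Conversely, suppose that $U(x)$ is invariant, and take a point of largest norm $R(x)$. By $j$ successive projections it can be turned through any angle $\psi$ in any plane containing it, while its norm is multiplied by $\cos^j(\psi/j)$. This factor tends to 1. So $U(x)$ contains the sphere of radius $R(x)$, and is a ball.

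*Statement 4.* The expression in (11) is convex in $u$ and in $y$ separately, so its maximum is attained at vertices. These are $u=M^{-1/2}\tau$ with $|\tau_j|=\bar\tau_j$, and $y=\pm M^{1/2}e_i/\bar\tau_i$. The better sign gives $y^Tu=1$, which proves the formula. The average of $\tau^TM^{-1}\tau$ over the vertices is

$$\sum_j\bar\tau_j^2(M^{-1})_{jj}\ \ge\ \sum_j\frac{\bar\tau_j^2}{M_{jj}}\ \ge\ n\min_j\frac{\bar\tau_j^2}{M_{jj}},$$

which proves the inequality. ∎

**Remark 4.** For an arm, the ball in statement 3 is an inertia ellipsoid $\tau^TM^{-1}\tau\le R^2$. In that case the $0$-fixture meets all the objectives of Section 2 with the original motors. Equality holds in statement 4 when $M$ is diagonal with $M_{ii}$ proportional to $\bar\tau_i^2$.

### 4.4. Extension to robots without motors

Replace the motors by $m$ adjustable friction brakes. Brake $i$ is connected through a transmission so that it slips at the rate $b_i(x)^Tw$, where $b_i$ is continuous. It can only oppose its own slip. Brakes of capacity $\Lambda$ give the envelope

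$$W^\Lambda(z)=\Big\{-\sum_{i=1}^m\lambda_ib_i(x):\ |\lambda_i|\le\Lambda,\ \ \lambda_i\,b_i(x)^Tw\ge0\Big\}.$$

This is much more restrictive than $u^Tw\le0$, since no individual actuator may deliver power.

Say that nonzero vectors $w,y$ *agree* at $x$ if they make no brake slip in opposite directions:

$$(b_i^Tw)(b_i^Ty)\ge0\qquad\text{for all }i.$$

Let $\delta(x)$ be the largest angle between two agreeing vectors. For an arm, this angle is measured in the kinetic energy metric.

**Theorem 3.** *Let Assumption 1 hold. The following statements are valid.*

1. *Let $X_0\subset X$ be compact, with $\delta<\pi/2$ on $X_0$. Then $\bar\delta=\max_{X_0}\delta<\pi/2$. For each $\theta\in(\bar\delta,\pi/2)$ there is a finite $\Lambda$ such that the brakes realize the $\theta$-fixture for every compact $K\subset X_0$. In particular, they match the motors on all such $K$.*
2. *If $\delta(x_0)\ge\pi/2$, then for every $\Lambda$, every neighborhood of $x_0$ contains a compact $K$ on which the brakes do not match the motors.*
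3. *The condition $\delta(x)<\pi/2$ requires $m\ge2n-1$. It holds for a suitable set of $2n-1$ constant vectors $b_i$.*
4. *If $0\le\psi<\delta(x)<\pi/2$, there are orthonormal vectors $w,\nu$ such that, for every $\Lambda$ and every $u\in W^\Lambda(x,w)$,*
$$-u^Tw\ \ge\ (\tan\psi)\,u^T\nu .$$
*Thus the sliding friction angle in statement 1 cannot be reduced below $\bar\delta$.*

*Proof.* Maximizing over each $\lambda_i$ separately gives

$$\sigma_{W^\Lambda(x,w)}(y)=\Lambda\sum_{i:\ (b_i^Tw)(b_i^Ty)\le0}|b_i^Ty| . \tag{12}$$

*Statement 1.* Agreement is a closed condition on $x$ and the unit vectors $w,y$. So $\delta$ is upper semicontinuous and attains its maximum on $X_0$.

We claim that some $\Lambda$ has the following property: for $x\in X_0$ and unit $w$, every unit $u$ with $u^Tw\le-\sin\theta$ lies in $W^\Lambda(x,w)$. Otherwise there are counterexamples $(x_j,w_j,u_j)$ for $\Lambda=j$. Separation gives unit vectors $y_j$ with

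$$1\ge y_j^Tu_j>\sigma_{W^j(x_j,w_j)}(y_j)\ge0 .$$

Pass to a limit $(x,w,u,y)$. By (12), $w$ and $y$ agree, since otherwise the support function would tend to infinity. Their angle is therefore at most $\bar\delta$. The angle between $u$ and $w$ is at least $\pi/2+\theta$. Hence $y^Tu<0$, which contradicts $y_j^Tu_j>0$.

After scaling $\Lambda$ by $\max_{X_0}R/\cos\theta$, the claim gives $C_\theta(z)\subset W^\Lambda(z)$ for $w\ne0$. For $w=0$, any nonzero $u\in C_\theta(x,0)$ satisfies

$$u\in C_\theta(x,-u)\subset W^\Lambda(x,-u)\subset W^\Lambda(x,0).$$

Theorem 1 now gives statement 1.

For the remaining statements we need two observations.

(a) *If $\delta(x)\ge\pi/2$, then two orthogonal vectors agree.* Take agreeing unit vectors with $w^Ty\le0$. If $y\ne-w$, then $y-(w^Ty)w$ agrees with $w$. If $y=-w$, then all $b_i^Tw$ vanish, and every nonzero vector agrees with $w$.

(b) *If $w$ and $y$ agree and $\varepsilon>0$, then $y^Tu\le0$ for all $u\in W^\Lambda(x,w+\varepsilon y)$.* Indeed, $(b_i^T(w+\varepsilon y))(b_i^Ty)>0$ whenever $b_i^Ty\ne0$, so the sum in (12) vanishes.

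*Statement 2.* Take orthonormal agreeing vectors $w,y$ at $x_0$. Put $w_0=w+\varepsilon y$ and $\nu=y-\varepsilon w$, which are orthogonal. By (b),

$$\sigma_{W^\Lambda(x_0,w_0)}(\nu)\le\varepsilon\Lambda\sum_i|b_i(x_0)| .$$

On the other hand, $\sigma_{U(x_0)}(\nu)\to\sigma_{U(x_0)}(y)>0$ as $\varepsilon\to0$. So (9) holds for small $\varepsilon$, and Lemma 3 applies.

*Statement 3.* Suppose that $m\le2n-2$, and add zero vectors until $m=2n-2$. Choose $w\ne0$ orthogonal to $b_1,\dots,b_{n-1}$. The linear map

$$w^\perp\to\mathbb R^{n-1},\qquad y\mapsto\big((b_i^Tw)(b_i^Ty)\big)_{i=n}^{2n-2},$$

either has a nontrivial kernel or is onto. In both cases some $y\ne0$ has a nonnegative image. This $y$ agrees with $w$, so $\delta\ge\pi/2$.

For the construction, take a $(2n-1)\times n$ Vandermonde matrix with distinct nodes and orthonormalize its columns. Let $b_i^T$ be the rows of the result. Any $n$ of them are independent, and $\sum_ib_ib_i^T=I$. If $w$ and $y$ agree, then

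$$w^Ty=\sum_{i=1}^{2n-1}(b_i^Tw)(b_i^Ty)$$

is a sum of nonnegative terms. Each of $w,y$ is orthogonal to at most $n-1$ rows, so some term is positive. By compactness, $\delta<\pi/2$.

*Statement 4.* Take agreeing unit vectors $w',y$ at angle $\delta(x)$, and let $w$ be the direction of $w'+\varepsilon y$. For small $\varepsilon$ we can write $y=w\cos\psi'+\nu\sin\psi'$, with $\nu\perp w$ a unit vector and $\psi<\psi'<\pi/2$. By (b), $-u^Tw\ge(\tan\psi')\,u^T\nu$. Together with $-u^Tw\ge0$, this gives the claim. ∎

In particular, one brake per joint never matches the motors on all admissible sets, whatever its strength. Additional brakes reduce the friction at the following rate.

**Theorem 4.** *For $n\ge2$ and $0<\theta<\pi/2$, let $m(n,\theta)$ be the least number of vectors $b_i\in\mathbb R^n$ for which $\delta\le\theta$. Then*

$$\frac{n-1}{e\sin\theta}\ \le\ m(n,\theta)\ \le\ 64\,n\left\lceil\frac{32\pi}{\sin\theta}\right\rceil .$$

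*Proof.* *Lower bound.* We have $m\ge2n-1$ by Theorem 3. The hyperplanes $b_i^\perp$ cut the unit sphere into at most

$$2\sum_{i<n}\binom{m-1}{i}\le2\Big(\frac{em}{n-1}\Big)^{n-1}$$

cells [20]. Two points of one cell agree, so each cell lies in a cap of angular radius $\theta$. Writing this cap as a graph over a disc of radius $\sin\theta$ and rescaling shows that its normalized area is at most $\frac12\sin^{n-1}\theta$. The areas of the cells sum to 1, which gives the bound.

*Upper bound.* Let $N=64n$, and let $\alpha_j,\alpha_j'$, for $1\le j\le N$, be independent standard Gaussian vectors in $\mathbb R^n$. Put

$$\zeta_j(w)=\alpha_j^Tw+\mathrm i\,\alpha_j'^Tw,\qquad \Psi(w,y)=\frac1N\sum_j\Big|\operatorname{Im}\big(\zeta_j(w)\overline{\zeta_j(y)}\big)\Big| .$$

An $N\times n$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt n+t$, except with probability $2e^{-t^2/2}$ [21]. So, except with probability $4e^{-N/8}$, both matrices here have norm at most $2\sqrt N$. The Cauchy–Schwarz inequality then gives

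$$\Psi(w,y)\le\frac1N\sum_j|\zeta_j(w)||\zeta_j(y)|\le8|w||y| . \tag{13}$$

For a fixed orthonormal pair $w,y$, the summands of $\Psi$ are absolute determinants of independent $2\times2$ Gaussian matrices. These are exponential variables of mean 1. Chernoff's bound gives

$$\Pr(\Psi<1/2)\le(\sqrt e/2)^N\le e^{-N/6}.$$

The orthonormal pairs have a $1/64$-net, in the maximum of the two distances, with at most $129^{2n}$ elements. Since $129^{2n}e^{-N/6}+4e^{-N/8}<1$, some realization satisfies (13) and has $\Psi\ge1/2$ on the net. As $\Psi$ is a seminorm in each argument, (13) gives $\Psi\ge1/4$ on all orthonormal pairs.

Let $k=\lceil32\pi/\sin\theta\rceil$, and use the $Nk$ vectors

$$\alpha_j\cos(\pi l/k)+\alpha_j'\sin(\pi l/k),\qquad 1\le j\le N,\quad 0\le l<k .$$

Suppose that unit vectors $w,y$ agree and make the angle $\psi$. Then for each $j$, the numbers $\zeta_j(w)$ and $\zeta_j(y)$ lie in a common closed sector of angle $\pi/k$. Therefore

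$$\tfrac14\sin\psi\le\Psi(w,y)\le8\sin(\pi/k)\le\tfrac14\sin\theta .$$

In particular, no orthogonal vectors agree. By observation (a), $\psi<\pi/2$, and hence $\psi\le\theta$. ∎

**Remark 5.** For an arm, constant vectors $b_i$ correspond to the transmission ratios $M(q)^{1/2}b_i$, which vary with $q$ unless $M$ is constant. Fixed gearing is possible with more brakes. If $M$ has condition number at most $\chi$ on $X_0$, then $M^{1/2}$ multiplies the sine of any angle by at most $\sqrt\chi$. Apply Theorem 4 in joint velocity coordinates with $\sin\theta=1/(2\sqrt\chi)$. By observation (a), the resulting $O(n\sqrt\chi)$ fixed-ratio brakes have $\delta<\pi/2$ throughout $X_0$.

## 5. Application to hands-on RCM manipulation

### 5.1. Admittance-controlled robot

As in [1], assume that the robot is away from singularities and reproduces the motion of the target model. Let $x$ consist of the insertion depth and three regular orientation coordinates, ranging over a compact box $X_0$. Fix a margin $d_m>0$, and put

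$$h_i(x)=|\mathbf p_i^*-\mathbf p_i|-(d_c+r+d_m),\qquad K=\{x\in X_0:\ h_i(x)\ge0\text{ for all }i\}.$$

Each $h_i$ is continuously differentiable near $K$, because the nearest point of a segment is unique. We include the faces of the box among the constraints $h_i$. The *contact normals* at $x$ are the vectors $\nu_i=E^T\nabla h_i$ for which $h_i(x)=0$.

Replace $Z_xF_r$ in (2) by $u$. Assume that $f=Z_xF_{th}$ satisfies $|f|\le\bar f$. Assume also that $D_f$ is locally Lipschitz in the state, with $d_-I\le D_f\le d_+I$ and $d_->0$.

**Corollary 1.** *Under these assumptions, let $\bar u>\bar f(1+d_+/d_-)$. For every finite point cloud there is a fixture with $|u|\le\bar u$ such that, starting from rest in $K$:*

1. *The RCM constraint holds, and the whole tool keeps a distance of at least $d_m$ from the forbidden balls for all time.*
2. *The model is strictly output passive, with kinetic energy as its only storage. If the tool is released at speed $|w|$, its remaining travel $\int|w|\,dt$ is at most $|w|/d_-$.*
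3. *Suppose that $f$ is constant and the state converges to $(x_0,0)$, where the contact normals are positively independent. Then $x_0$ is a frictionless equilibrium: $f+\sum_i\mu_i\nu_i=0$ for some $\mu_i\ge0$.*

*Proof.* Use (1) with $\Gamma=0$ and $B=I$. Let $U$ be the ball of radius $\bar u$. Let $H$ be a ball whose radius lies strictly between $\bar f(1+d_+/d_-)$ and $\bar u$. Take $F$ to be the projection of $f-D_fw$ onto $H$, as Remark 1 allows, and apply the $0$-fixture.

The projection is inactive up to a speed slightly above $\bar f/d_-$. In that range,

$$\frac{d}{dt}\tfrac12|w|^2\le f^Tw-d_-|w|^2 .$$

So the speed never exceeds $\bar f/d_-$, and the projection is never active. This inequality also proves statement 2. The coordinates describe only RCM-compatible poses, so statement 1 follows from Theorem 1.

For statement 3, suppose that $x_0$ is not a frictionless equilibrium. Farkas' lemma gives $\xi$ with $f^T\xi>0$ and all $\nu_i^T\xi\ge0$. By positive independence, some vector has a positive product with every $\nu_i$. Adding a small multiple of it to $\xi$ makes all the inequalities strict. The direction of $\xi$ is then free, and statement 4 of Theorem 1 contradicts convergence. ∎

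The force bound does not depend on the cloud, and the user's force need not have finite energy.

**Remark 6.** Computing $S(K)$ can be expensive. Statements 1–3 of Theorem 1 hold, with the same proof, for any closed stable set that is closed under slowing down. In the present model, let $a$ be $\bar u$ minus the radius of $H$. One such set consists of the states from which the stop $\dot w=-aw/|w|$ remains in $K$. Membership is a collision check along a single explicit motion, although this set is generally smaller than $S(K)$.

### 5.2. Unpowered general purpose arm

For a gravity-balanced arm, let $K$ consist of the joint configurations, within compact joint limits, at which the tool clears the cloud by $d_m$ and its axis passes within $\epsilon\ge0$ of the port.

By Theorem 3, $2n-1$ suitably coupled and sufficiently strong brakes enforce both constraints from every state from which a given motorized version of the arm could. This means 11 brakes for six joints and 13 for seven. The same brakes serve every port position and every cloud, and no rank condition on the Jacobian is needed. The safety statement includes the exact RCM, $\epsilon=0$. The statement on sticking needs free directions and is therefore useful for $\epsilon>0$.

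The lower bounds of Theorems 2 and 3 concern general walls in configuration space. A particular port and cloud may require less.

## 6. Conclusions

For static constraints and bounded user forces that the motors can hold, the largest safe set can be guarded without ever doing positive work. With motors, the exact worst-case cost is the factor $\kappa^*$ of (11), and there is no cost when the force limits form an inertia ellipsoid. Without motors, the exact requirement is that any two velocities which make no brake slip in opposite directions form an acute angle. With freely designed transmissions, this takes $2n-1$ brakes.

These results concern ideal continuous-time actuators, and the controllers are obtained as limits of sampled feedback laws. Finite sampling rates, brake lag, moving tissue and experimental validation remain open.
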